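# Safe Policy Improvement with Zero Loss and Optimal Regret against All Constrained Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe Policy Improvement (SPI) asks for a policy, learned from logged data, that is unlikely to be worse than the baseline which produced the data. Scholl et al. proved that a policy loses at most $\epsilon G_{\max}/(1-\gamma)$ against the baseline if it lies within count-weighted distance $\epsilon$ of it and is advantageous for a Monte Carlo estimate of its action values. We give an algorithm whose output, with high probability, loses nothing in any state. On the same event, and for all $\epsilon$ at once, the output is within $40\epsilon G_{\max}/(1-\gamma)$ of every policy at distance at most $\epsilon$, advantageous or not. The number of states enters only through a logarithm, and no assumption on the propagation of uncertainty is needed. A lower bound shows that this regret is optimal up to a constant factor. The algorithm makes one backward pass over logged episodes, and its analysis rests on a martingale in reversed time.

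## 1 Introduction

When a controller cannot be tested on the real system, its successor has to be learned from the records of the controller already in service. One then wants the new policy to be no worse than this baseline, and to realize every improvement that the data can support. Soft-SPIBB [12] expresses the second aim through the class of *constrained* policies. These may deviate from the baseline $\pi_b$ only within a budget $\epsilon$, weighted by an error function $e_Q$ that is large at rarely observed state-action pairs.

Scholl et al. [14] showed that the original guarantee for optimizing over constrained policies rests on an assumption that fails in simple Markov Decision Processes (MDPs). They proved a valid guarantee for the smaller class of constrained *advantageous* policies. It allows a loss of $\epsilon G_{\max}/(1-\gamma)$ and promises no gain.

In this paper, we construct a policy $\hat\pi$ such that, with high probability, all policies $\pi$ and states $s$ satisfy

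$$V^{\hat\pi}(s)\ge V^\pi(s)-40\,G_{\max}\,\mathbb E^\pi_s\sum_t\gamma^t\sum_a e_Q(S_t,a)\,|\pi(a|S_t)-\pi_b(a|S_t)|.$$

A competitor is thus charged only where it deviates from the baseline. This strengthens the guarantee of [14] in three ways:

- The admissible loss is zero, as the choice $\pi=\pi_b$ shows.
- The policy $\hat\pi$ is near-optimal among all constrained policies, for every budget simultaneously. The resulting regret bound is tight up to a constant factor.
- There is also a regret bound against the larger class of lower-constrained policies, which is treated only heuristically in [14].

Section 2 fixes the setting, and Section 3 reviews earlier work. Section 4 recalls the theorem of Scholl et al. and its limits. Section 5 presents our algorithm and proves its guarantee. Section 6 contains the lower bound and discusses the scope of the result.

## 2 Mathematical Framework

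We consider an MDP with finite state space $\mathcal S$, finite action space $\mathcal A$, an additional terminal state $\dagger$, and discount factor $0<\gamma<1$. A pair $x=(s,a)$ produces a bounded random reward with mean $r(x)$ and a next state with law $P(\cdot|x)$. Their joint law depends only on $x$.

We write $X_t=(S_t,A_t)$, and $G_t=\sum_{i=t}^T\gamma^{i-t}R_i$ for the return, where $T$ is the last step before termination. A known constant $G_{\max}$ bounds $|G_0|$ almost surely, for every policy and starting state. Policies are stationary and may be randomized. Their value functions are $V^\pi$ and $Q^\pi$, and

$$d^\pi(s'|s)=\sum_{t\ge0}\gamma^t\,\mathbb P^\pi(S_t=s'\mid S_0=s),\qquad \sum_{s'\in\mathcal S}d^\pi(s'|s)\le\frac1{1-\gamma}.$$

The data $\mathcal D$ consist of $2K$ independent episodes of the known baseline $\pi_b$. They start from a common unknown distribution and terminate almost surely. Their length need not be bounded.

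Let $N(x)$ be the number of episodes that visit $x$. This is the number of first-visit returns at $x$, which provide the independent returns required in [14]. Their average is the Monte Carlo estimate $\hat Q^{\pi_b}_{\mathcal D}(x)$. For $0<\delta<1$, put

$$L=\log\frac{12|\mathcal S||\mathcal A|}{\delta},\qquad e_Q(x)=\sqrt{\frac{2L}{N(x)}},\qquad \bar e(x)=\min\{e_Q(x),1\}.$$

So $e_Q$ is the error function of [12,14] with safety parameter $\delta/6$. We use the convention $0\cdot\infty=0$.

## 3 Related Work

Following the taxonomy of [14], we group earlier methods by how they use uncertainty.

### 3.1 Restricting the Policy Set

SPIBB [9] copies the baseline at pairs with fewer than $N_\wedge$ samples. Its admissible loss scales with $\sqrt{|\mathcal S|/N_\wedge}$. Wienhöft et al. [17] state bounds that are logarithmic in $|\mathcal S|$, and Engelen et al. [4] sharpen the dependence on the model error. These bounds concern a fixed hard threshold and allow a positive loss.

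Soft-SPIBB [12] replaces the threshold by a budget. Its guarantee for all constrained policies uses an error function of order $\sqrt{|\mathcal S|/N}$ and the assumption refuted in [14]. Sharma et al. [15] obtain a loss bound that does not scale with the size of the MDP. Like Scholl et al., they admit only changes that are advantageous for an estimate of $Q^{\pi_b}$.

### 3.2 Penalizing Uncertain Values

Petrik et al. [13] obtain zero loss together with a regret bound by solving a robust optimization problem, which they show to be NP-hard. A more conservative robust MDP attains the same bound. That bound sums the $\ell^1$ errors of the transition estimates along both the optimal and the baseline trajectories.

Pessimistic value iteration [10,18] has sharp variance-dependent guarantees. They charge a competitor at every pair it visits, even where it agrees with the baseline. Relative pessimism [3] improves on the baseline up to a statistical error governed by the complexity of a function class. We are not aware of an earlier guarantee against all policies that charges only deviations from the baseline, at the rate $e_Q$.

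### 3.3 Ideas We Build On

Longstaff and Schwartz [11] use estimates for decisions while propagating realized returns. Additive corrections to returns appear in [6]. Passing on the increments of a maximum of running sums resembles Speedy Q-learning [2], and reading data backwards is known as reverse experience replay [1]. The time reversal of a transient Markov chain is classical [7]. Our main new ingredients are a concentration inequality for adaptively corrected returns (Lemma 2) and a correction rule that keeps these returns bounded (Section 5.2).

## 4 Advantageous Soft-SPIBB

### 4.1 Preliminaries

**Definition 1 ([12,14]).** Let $\pi$ be a policy and $\Delta(s,a)=\pi(a|s)-\pi_b(a|s)$. Each of the following conditions is required in every state $s$.

- $\pi$ is *$(\pi_b,\epsilon,e)$-constrained* if $\sum_a e(s,a)|\Delta(s,a)|\le\epsilon$.
- $\pi$ is *$(\pi_b,\epsilon,e)$-lower-constrained* if $\sum_a e(s,a)\max\{\Delta(s,a),0\}\le\epsilon$.
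- $\pi$ is *advantageous* if $\sum_a\Delta(s,a)\hat Q^{\pi_b}_{\mathcal D}(s,a)\ge0$.

### 4.2 The Safety Guarantee

**Theorem 1 (Scholl et al. [14, Theorem 3]).** *Suppose $\hat Q^{\pi_b}_{\mathcal D}$ is computed from independent returns at each pair. With probability at least $1-\delta$, an advantageous $(\pi_b,\epsilon,e_Q)$-constrained policy $\pi$ satisfies*

$$V^\pi(s)-V^{\pi_b}(s)\ge-\frac{\epsilon G_{\max}}{1-\gamma}\qquad\text{for all }s\in\mathcal S.$$

### 4.3 Shortcomings of the Theory

We show in Section 6 that a loss of this order does occur. A substantial improvement therefore requires a different choice of policy. In addition, advantageousness rules out good policies even when data are abundant.

**Proposition 1.** *There are an MDP and a baseline with the following property for every $\epsilon>0$. With probability tending to one as $K\to\infty$, the optimal policy is $(\pi_b,\epsilon,e_Q)$-constrained, while every advantageous policy is suboptimal by at least $\gamma G_{\max}/2$ in the initial state.*

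*Proof.* In the initial state $s_1$, the action *quit* terminates and the action *go* leads to $s_2$. Both give reward $0$, and the baseline chooses each with probability $1/2$. In $s_2$, two actions terminate with rewards $G_{\max}$ and $-G_{\max}$. The baseline chooses them with probabilities $1/4$ and $3/4$.

All counts tend to infinity, so eventually every policy is constrained. The estimate for *quit* is $0$, and the estimate for *go* tends to $-\gamma G_{\max}/2$. Hence an advantageous policy eventually chooses *go* with probability at most $1/2$. Its value is then at most $\gamma G_{\max}/2$, while the optimal value is $\gamma G_{\max}$. ∎

## 5 Backward Soft-SPIBB

Proposition 1 shows that the returns used at one state must reflect the policy changes made at later states. These changes depend on the same data, and in an MDP with cycles the dependence is circular. We first show that a large class of such corrections costs only a constant factor in accuracy.

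### 5.1 Preliminaries

Let $B(x,(s',a'))=P(s'|x)\pi_b(a'|s')$ be the substochastic transition matrix of the baseline on pairs. Let $\mu(x)$ be the expected number of visits to $x$ in an episode, and $p(x)$ the probability of at least one visit. We call $x$ *reachable* if $p(x)>0$, and restrict $B$ to reachable pairs. Since episodes terminate, $B^j\to0$ geometrically and $\mu$ is finite. For reachable $x$, put

$$n(x)=Kp(x),\qquad\theta(x)=\sqrt{L/n(x)},\qquad\alpha(x)=2\theta(x)+\theta(x)^2.$$

We use the same notation for states. Then

$$\mu(s,a)=\mu(s)\pi_b(a|s),\qquad \pi_b(a|s)p(s)\le p(s,a)\le p(s).\tag{1}$$

Counting only the visits to $z$ from the first visit to $y$ onwards gives

$$p(y)\sum_{j\ge0}B^j(y,z)\le\mu(z),\quad\text{with equality for }z=y.\tag{2}$$

The next lemma combines Bernstein's inequality with a moment bound of Khas'minskii [8].

**Lemma 1.** *(a) Let $U_1,\dots,U_K$ be i.i.d. with $\mathbb E|U_1|^j\le j!\,p$ for all $j\ge2$, and let $n=Kp>0$. Then*

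$$\mathbb P\Big(\max_{k\le K}\sum_{i\le k}(U_i-\mathbb EU_i)>2\sqrt{nL}+L\Big)\le e^{-L}.$$

*(b) Let $U=\sum_tf(X_t)$ with $f\ge0$, summed along a Markov chain. Suppose that $\mathbb EU\le p$ and that the expected sum from any starting point is at most $1$. Then $\mathbb EU^j\le j!\,p$ for all $j\ge1$.*

*Proof.* (a) For $0<\lambda<1$, expanding the exponential and using $\log u\le u-1$ gives $\log\mathbb Ee^{\lambda(U_1-\mathbb EU_1)}\le p\lambda^2/(1-\lambda)$. By Doob's inequality, the maximum exceeds $n\lambda/(1-\lambda)+L/\lambda$ with probability at most $e^{-L}$. Take $\lambda=\sqrt L/(\sqrt n+\sqrt L)$.

(b) We have $U^j\le j!\sum_{t_1\le\dots\le t_j}f(X_{t_1})\cdots f(X_{t_j})$. Take expectations and sum out $t_j,\dots,t_2$ in turn, using the Markov property. ∎

We also use Freedman's inequality [5]. For a martingale starting at $0$ with increments bounded by $1$ in absolute value, the probability that it ever exceeds $\sqrt{2\sigma^2L}+2L/3$ while its predictable quadratic variation is at most $\sigma^2$ is at most $e^{-L}$.

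Now read $K$ episodes one after another, each from its last step to its first.

**Definition 2.** A *correction rule* chooses a number $g_t$ after reading $(X_t,R_t)$, as a function of everything read so far. In particular, it does not know how many steps of the current episode remain to be read. The *corrected returns* are

$$Y_t=R_t+\gamma Y'_{t+1},\qquad Y'_t=Y_t+g_t,\qquad Y'_{T+1}=0.\tag{3}$$

The rule is *bounded* if $|Y'_t|\le G_{\max}$ almost surely at every step.

From here on, $\sum_t$ runs over all steps of these $K$ episodes. For reachable pairs and states, define

$$\bar Y(x)=\frac{\sum_t\mathbf 1\{X_t=x\}Y_t}{K\mu(x)},\qquad \bar g(s)=\frac{\sum_t\mathbf 1\{S_t=s\}g_t}{K\mu(s)},$$

and set $\bar g=0$ at the other states. Let $\tilde V$ and $\tilde Q$ be the values of the baseline in the true MDP when each visit to $s$ earns the additional reward $\bar g(s)$:

$$\tilde V(s)=\bar g(s)+\sum_a\pi_b(a|s)\tilde Q(s,a),\qquad \tilde Q(x)=r(x)+\gamma\sum_{s'\in\mathcal S}P(s'|x)\tilde V(s').\tag{4}$$

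Both $\bar Y$ and $\tilde Q$ are random. They are nevertheless close, at a rate that involves only the pair in question.

**Lemma 2.** *Fix a bounded correction rule and a reachable pair $y$. With probability at least $1-5e^{-L}$,*

$$|\bar Y(y)-\tilde Q(y)|\le\Big(6\theta(y)+\tfrac{19}3\theta(y)^2\Big)G_{\max}.$$

*Proof.* Write $p,n,\theta$ for their values at $y$, and let $c=p/\mu(y)$.

*Time reversal.* Let $\nu$ be the law of $X_0$. Let $B(x,dr,z)$ be the joint law of the reward and the next pair, with $z=\dagger$ standing for termination. Put $\mu(\dagger)=1$ and $\nu(\dagger)=0$. Then $\mu(z)=\nu(z)+\sum_x\mu(x)B(x,z)$ for all $z$, including $\dagger$.

We can therefore define a Markov chain that starts at $\dagger$. From $z$, it moves to $x$ with reward in $dr$ with probability $\mu(x)B(x,dr,z)/\mu(z)$, and it stops with probability $\nu(z)/\mu(z)$. Along a complete path the factors $\mu$ cancel, leaving the probability of the corresponding forward episode. So this chain has the law of an episode read backwards. Its transition matrix on pairs is $B^*(z,x)=\mu(x)B(x,z)/\mu(z)$.

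*A martingale.* Define

$$h(z)=\frac{p}{\mu(z)}\sum_{j\ge0}\gamma^jB^j(y,z).$$

By (2), $0\le h\le1$. Direct substitution gives $\gamma B^*h=h-c\mathbf 1_y$. Put $h(X_{-1})=0$ and

$$\eta_t=\gamma h(X_{t-1})-h(X_t)+c\mathbf 1_y(X_t).$$

Given everything read up to and including step $t$, the variable $\eta_t$ is $\gamma h(X_{t-1})$ minus its conditional mean. Thus it is centered and $|\eta_t|\le1$.

Let $W_t=Y_t-G_t$ and $W'_t=Y'_t-G_t$. The value $W'_t$ is known once step $t$ has been read, and $|W'_t|\le2G_{\max}$. Hence $\Xi=\sum_tW'_t\eta_t$ is the final value of a martingale in the reading order.

Within an episode, $W_t=\gamma W'_{t+1}$, with $W'_{T+1}=0$. Shifting the index in the first term of $\eta_t$ and using $W'_t=W_t+g_t$ gives

$$\Xi=c\sum_t\mathbf 1_y(X_t)W_t-\sum_t(h-c\mathbf 1_y)(X_t)\,g_t.$$

Let $\omega(s)=\sum_{j\ge1}\gamma^j\,\mathbb P^{\pi_b}(S_j=s\mid X_0=y)$. By (1), $(h-c\mathbf 1_y)(s,a)=p\,\omega(s)/\mu(s)$. By (4), $\tilde Q(y)-Q^{\pi_b}(y)=\sum_s\omega(s)\bar g(s)$. Defining $\bar G$ like $\bar Y$, with $G_t$ in place of $Y_t$, we obtain

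$$\Xi/n=\big(\bar Y(y)-\tilde Q(y)\big)-\big(\bar G(y)-Q^{\pi_b}(y)\big).\tag{5}$$

*Its variation.* When $X_t=z$, the conditional variance of $\eta_t$ is $v(z)$, where

$$0\le v=\gamma^2B^*(h^2)-(h-c\mathbf 1_y)^2\le B^*(h^2)-h^2+2c\mathbf 1_y.$$

Since $\mu B^*\le\mu$, we get $\sum_z\mu(z)v(z)\le2p$. Telescoping and (2) give, for every $z$,

$$\sum_{j\ge0}\big((B^*)^jv\big)(z)\le2c\sum_{j\ge0}(B^*)^j(z,y)=\frac{2p}{\mu(z)}\sum_{j\ge0}B^j(y,z)\le2.$$

So Lemma 1 applies to $f=v/2$ along the reversed episodes. Except with probability $e^{-L}$,

$$\sum_tv(X_t)\le2(n+2\sqrt{nL}+L)=2(\sqrt n+\sqrt L)^2.$$

Apply Freedman's inequality to $\pm\Xi/(2G_{\max})$. Except with total probability $3e^{-L}$,

$$|\Xi|/n\le2G_{\max}\big(2\theta+\tfrac83\theta^2\big).\tag{6}$$

*The Monte Carlo term.* By (2), Lemma 1(b) applies to $f=c\mathbf 1_y$. The contribution of one episode to $c\sum_t\mathbf 1_y(X_t)G_t/G_{\max}$ is bounded in absolute value by that episode's sum of $f$. Its mean is $pQ^{\pi_b}(y)/G_{\max}$. Lemma 1(a), applied with both signs, gives

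$$|\bar G(y)-Q^{\pi_b}(y)|\le(2\theta+\theta^2)G_{\max}$$

except with probability $2e^{-L}$. Combining this with (5) and (6) proves the lemma. ∎

### 5.2 Algorithm

We want corrections whose sum at each state is a pessimistic estimate of the gain from changing the policy there. They must also keep the corrected returns bounded. Backward-Soft-SPIBB achieves both by mixing each return with returns seen for other actions in the same state.

The algorithm has an optional budget $\epsilon_0\in(0,\infty]$, for users who want the output to be constrained. The default is $\epsilon_0=\infty$.

**Counting.** Split $\mathcal D$ into halves $\mathcal D_0$ and $\mathcal D_1$ of $K$ episodes each. Let $N_i(x)$ be the number of episodes of $\mathcal D_i$ that visit $x$. Let $m(s)$ be the total number of visits to $s$ in $\mathcal D_0$. Call $x=(s,a)$ *active* if $N_0(x)\ge225L$, and in that case put

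$$e_0(x)=\sqrt{2L/N_0(x)},\qquad \beta(x)=17\,G_{\max}\,m(s)\sqrt{L/N_0(x)}.$$

**Transfers.** A *transfer* at $s$ is a family $\tau(a,a')\ge0$, indexed by ordered pairs of distinct active actions, such that

$$\sum_{a'}\tau(a,a')\le\pi_b(a|s)\ \text{ for all }a,\qquad\sum_{a,a'}\tau(a,a')\big(e_0(s,a)+e_0(s,a')\big)\le\epsilon_0.$$

It moves probability $\tau(a,a')$ from $a$ to $a'$. The algorithm maintains numbers $J_s(a,a')$, initially zero, and the potential

$$\Phi_s=\max_{\tau}\sum_{a,a'}\tau(a,a')\big[J_s(a,a')-\beta(s,a)-\beta(s,a')\big].\tag{7}$$

Since $\tau=0$ is a transfer, $\Phi_s\ge0$ at all times. Initially $\Phi_s=0$.

**Reservoirs.** For distinct active actions $a,a'$ at $s$, the *reservoir* $(s,a,a')$ stores returns of $a'$ for use at visits to $a$. It consists of a volume and a content, both initially zero. Its *mean* is the content divided by the volume. Adding volume $w$ at value $y$ raises the volume by $w$ and the content by $wy$. Removing volume $w$ lowers the volume by $w$ and the content by $w$ times the mean.

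**The backward pass.** Read $\mathcal D_1$ as in Definition 2. At a step with $X_t=(s,a)$, compute $Y_t$ by (3). If $X_t$ is inactive, put $g_t=0$. Otherwise let $w=1/\pi_b(a|s)$ and do the following for each active $a'\ne a$:

1. Add volume $w$ at value $Y_t$ to the reservoir $(s,a',a)$.
2. If the reservoir $(s,a,a')$ has volume less than $w$, top it up to $w$ at value $Y_t$.
3. Let $Z_t(a')$ be the mean of the reservoir $(s,a,a')$, and remove volume $w$ from it.
4. Increase $J_s(a,a')$ by $w\,(Z_t(a')-Y_t)$.

Then let $g_t$ be the change of $\Phi_s$ during this step.

**Output.** In each state, $\hat\pi$ is obtained from $\pi_b$ by applying a transfer $\hat\tau$ that attains the final maximum in (7).

For $\epsilon_0=\infty$, the maximum in (7) separates over $a$, and each step costs $O(|\mathcal A|)$ operations. For finite $\epsilon_0$, it is a linear program in fewer than $|\mathcal A|^2$ variables.

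**Lemma 3.** *Given $\mathcal D_0$, the backward pass is a bounded correction rule. All $Y_t$ and all reservoir means also lie in $[-G_{\max},G_{\max}]$.*

*Proof.* The correction $g_t$ depends only on $\mathcal D_0$ and on what has been read.

Let $I(s)\subseteq[-G_{\max},G_{\max}]$ be the smallest closed interval that almost surely contains the return of the uniform policy from $s$, and let $I(\dagger)=\{0\}$. By the Markov property, $R_t+\gamma I(S_{t+1})\subseteq I(S_t)$ almost surely. We show by induction along the pass that $Y_t,Y'_t\in I(S_t)$, and that every nonempty reservoir at $s$ has its mean in $I(s)$.

Let $X_t=(s,a)$. The induction hypothesis gives $Y_t\in I(s)$. So the reservoir means stay in $I(s)$, and all $Z_t(a')$ lie there. If $X_t$ is inactive, then $Y'_t=Y_t$. Otherwise, for a transfer $\tau$ put

$$H(\tau)=Y_t+\sum_{a'}\frac{\tau(a,a')}{\pi_b(a|s)}\big(Z_t(a')-Y_t\big).$$

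This is a convex combination of points of $I(s)$. Let $\tau^-$ and $\tau^+$ attain (7) before and after the step. Their optimality gives $H(\tau^-)\le Y_t+g_t\le H(\tau^+)$. Hence $Y'_t\in I(s)$. ∎

### 5.3 Safety Guarantee

We use a variant of the performance difference identity on which Theorem 1 is based. For a policy $\pi$, define

$$\Lambda^\pi(s)=\sum_a\big(\pi(a|s)-\pi_b(a|s)\big)\tilde Q(s,a)-\bar g(s).$$

**Proposition 2.** *For every policy $\pi$ and state $s$,*

$$V^\pi(s)-\tilde V(s)=\sum_{s'}d^\pi(s'|s)\Lambda^\pi(s').$$

*Proof.* Let $r^\pi$ and $P^\pi$ be the reward vector and transition matrix of $\pi$ on $\mathcal S$. By (4), $\Lambda^\pi=r^\pi+\gamma P^\pi\tilde V-\tilde V$. Multiply by $(I-\gamma P^\pi)^{-1}$. ∎

**Theorem 2.** *The output $\hat\pi$ of Backward-Soft-SPIBB is $(\pi_b,\epsilon_0,e_Q)$-constrained. With probability at least $1-\delta$, it satisfies*

$$V^{\hat\pi}(s)\ge V^\pi(s)-40\,G_{\max}\sum_{s'}d^\pi(s'|s)\sum_a\bar e(s',a)\,|\pi(a|s')-\pi_b(a|s')|\tag{8}$$

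*simultaneously for all states $s$ and all $(\pi_b,\epsilon_0/2,e_Q)$-constrained policies $\pi$. For $\epsilon_0=\infty$, this means all policies. In particular, on this event,*

$$V^{\hat\pi}(s)\ge V^{\pi_b}(s)\qquad\text{for all }s\in\mathcal S.$$

*Proof.* *The good event.* Let $C_k(x)$ be the total number of visits to $x$ in the first $k$ episodes of $\mathcal D_1$, in the order in which they are read. Let $\mathcal E$ be the event that, for all reachable pairs $x$ and states $s$:

- (i) $|N_0(x)/n(x)-1|\le\alpha(x)$ and $N_1(x)/n(x)\le1+\alpha(x)$;
- (ii) $|C_k(x)/(K\mu(x))-k/K|\le\alpha(x)$ for $0\le k\le K$;
- (iii) $|m(s)/(K\mu(s))-1|\le\alpha(s)$;
- (iv) the inequality of Lemma 2 holds at $x$ for the backward pass.

For (i), apply Lemma 1(a) to the indicator that an episode visits $x$. For (ii), apply Lemma 1 with $f=p(x)\mathbf 1_x/\mu(x)$, and for (iii) do the same on the chain of states. For (iv), condition on $\mathcal D_0$ and use Lemmas 2 and 3. Per pair or state, the failure probabilities are at most $3$, $2$, $2$ and $5$ times $e^{-L}$. Thus

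$$\mathbb P(\mathcal E)\ge1-12|\mathcal S||\mathcal A|e^{-L}=1-\delta.$$

The rest of the proof takes place on $\mathcal E$.

*Counts and penalties.* By (i), $N(x)\le2n(x)(1+\theta(x))^2$. So every reachable pair satisfies

$$\bar e(x)\ge\frac{\theta(x)}{1+\theta(x)}.\tag{9}$$

Let $x=(s,a)$ be active. Then $225L\le N_0(x)\le(\sqrt{n(x)}+\sqrt L)^2$. Hence $\theta(x)\le1/14$ and $\alpha(s)\le\alpha(x)<0.15$. By (i) and (iii), the ratio $\beta(x)/(K\mu(s)G_{\max}\theta(x))$ lies between $17\cdot0.85/\sqrt{1.15}$ and $17\cdot1.15/\sqrt{0.85}$. Therefore

$$13\,G_{\max}\theta(x)\le\frac{\beta(x)}{K\mu(s)}\le22\,G_{\max}\theta(x).\tag{10}$$

From (9) and $N(x)/N_0(x)\le2.3/0.85<4$, we also get

$$35\,\theta(x)\le40\,\bar e(x),\qquad e_0(x)\le2e_Q(x).\tag{11}$$

If $\theta(x)<1/19$, then $N_0(x)>0.85\cdot361L>225L$, so $x$ is active. By (9), and since $\bar e=1$ at unreachable pairs,

$$\bar e(x)\ge1/20\quad\text{for every inactive }x.\tag{12}$$

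*Accuracy of $J$.* Let $x=(s,a)$ and $x'=(s,a')$ be distinct active pairs. By (iv), $|\bar Y-\tilde Q|\le6.5\,G_{\max}\theta$ at both. Lemma 4 below then shows that the final value of $J_s$ satisfies

$$\left|\frac{J_s(a,a')}{K\mu(s)}-\big(\tilde Q(x')-\tilde Q(x)\big)\right|\le13\,G_{\max}\big(\theta(x)+\theta(x')\big).\tag{13}$$

The corrections at a reachable state telescope, so $\bar g(s)=\Phi_s/(K\mu(s))\ge0$, with the final value of $\Phi_s$. In a state with fewer than two active actions, $\bar g(s)=0$ and $\hat\pi$ equals $\pi_b$.

*Safety.* By (13) and the lower bound in (10), every reachable state satisfies

$$\sum_{a,a'}\hat\tau(a,a')\big(\tilde Q(s,a')-\tilde Q(s,a)\big)\ge\sum_{a,a'}\hat\tau(a,a')\frac{J_s(a,a')-\beta(s,a)-\beta(s,a')}{K\mu(s)}=\bar g(s).$$

So $\Lambda^{\hat\pi}\ge0$ in every state. Proposition 2, applied to $\hat\pi$ and to $\pi_b$, yields

$$V^{\hat\pi}\ge\tilde V\ge V^{\pi_b}.\tag{14}$$

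It follows that $Q^{\pi_b}\le\tilde Q\le Q^{\hat\pi}$, and hence $|\tilde Q|\le G_{\max}$ at all pairs.

*Comparison with $\pi$.* Fix a state $s$. Let $\Delta_+$ and $\Delta_-$ be the positive and negative parts of $\pi(\cdot|s)-\pi_b(\cdot|s)$, and let $q$ be their common total mass. Put $\sigma(a,a')=\Delta_-(a)\Delta_+(a')/q$, or $\sigma=0$ if $q=0$. The marginals of $\sigma$ are $\Delta_-$ and $\Delta_+$, so

$$\Lambda^\pi(s)=\sum_{a,a'}\sigma(a,a')\big(\tilde Q(s,a')-\tilde Q(s,a)\big)-\bar g(s).$$

By (11) and the constraint on $\pi$, the restriction of $\sigma$ to active actions is a transfer. Insert it into (7), and use (13) and the upper bound in (10). This gives

$$\bar g(s)\ge\sum_{a,a'\text{ active}}\sigma(a,a')\Big[\tilde Q(s,a')-\tilde Q(s,a)-35\,G_{\max}\big(\theta(s,a)+\theta(s,a')\big)\Big].$$

If $a$ or $a'$ is inactive, then (12) gives

$$\tilde Q(s,a')-\tilde Q(s,a)\le2G_{\max}\le40\,G_{\max}\big(\bar e(s,a)+\bar e(s,a')\big).$$

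Combining the last three displays with (11), we find

$$\Lambda^\pi(s)\le40\,G_{\max}\sum_{a,a'}\sigma(a,a')\big(\bar e(s,a)+\bar e(s,a')\big)=40\,G_{\max}\sum_a\bar e(s,a)|\pi(a|s)-\pi_b(a|s)|.$$

Proposition 2 and (14) now give (8). ∎

We still owe the estimate on the reservoirs that was used for (13).

**Lemma 4.** *Let $x=(s,a)$ and $x'=(s,a')$ be distinct active pairs. On $\mathcal E$, at the end of the pass,*

$$\left|\frac{J_s(a,a')}{K\mu(s)}-\big(\bar Y(x')-\bar Y(x)\big)\right|\le6.5\,G_{\max}\big(\theta(x)+\theta(x')\big).$$

*Proof.* Measure the volume and content of the reservoir $(s,a,a')$ in units of $K\mu(s)$. By (1), a visit to $x'$ adds volume $1/(K\mu(x'))$, and a visit to $x$ removes volume $1/(K\mu(x))$.

During the $k$-th episode, (ii) shows that the total volume added at visits to $x'$ is within $\alpha(x')$ of the interval $[(k-1)/K,k/K]$. The total volume removed is within $\alpha(x)$ of the same interval. These totals therefore never differ by more than

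$$D=\alpha(x)+\alpha(x')+1/K.$$

A step with a top-up leaves the reservoir empty. At that moment, the total volume of all top-ups equals the difference of the two totals. So the top-ups have total volume at most $D$, and the final volume is at most $2D$.

The content added at visits to $x'$ is $\bar Y(x')$. The content removed is $J_s(a,a')/(K\mu(s))+\bar Y(x)$. The latter exceeds the former by the content of the top-ups minus the final content. By Lemma 3, this is at most $3DG_{\max}$ in absolute value.

Finally, $L>2$ implies $1/K\le(\theta(x)^2+\theta(x')^2)/4$. Since $\theta\le1/14$ at active pairs, $3D\le6.5(\theta(x)+\theta(x'))$. ∎

One run with the default budget thus competes with both policy classes of [14], for all budgets.

**Corollary 1.** *Let $\epsilon_0=\infty$. With probability at least $1-\delta$, the following hold in every state and for all $\epsilon>0$:*

- *(a) $V^{\hat\pi}\ge V^{\pi_b}$.*
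- *(b) $V^{\hat\pi}\ge V^\pi-40\,\epsilon G_{\max}/(1-\gamma)$ for every $(\pi_b,\epsilon,e_Q)$-constrained $\pi$.*
- *(c) If $\epsilon\le1$, then $V^{\hat\pi}\ge V^\pi-200\,(|\mathcal A|\epsilon^2)^{1/3}G_{\max}/(1-\gamma)$ for every $(\pi_b,\epsilon,e_Q)$-lower-constrained $\pi$.*

*Proof.* Work on $\mathcal E$. Parts (a) and (b) follow directly from (8).

For (c), note that $\pi$ equals $\pi_b$ at unreachable states. At a reachable state $s$, take $\Delta_\pm$ and $q$ as in the proof of Theorem 2. Let $u=\sum_a\bar e(s,a)\Delta_-(a)$, so that $u\le q$. By (1), (9) and the lower constraint, $q\,\theta(s)/(1+\theta(s))\le\epsilon$. If $\theta(s)\ge1$, this gives $u\le2\epsilon$.

Otherwise $q\,\theta(s)\le2\epsilon$. Every reachable pair satisfies $\bar e\le3\theta$. This is trivial for $\theta\ge1/3$, and for smaller $\theta$ it follows from $N\ge2n/9$, which holds by (i). Using (1), $\Delta_-(a)\le\pi_b(a|s)$ and the Cauchy–Schwarz inequality,

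$$u\le3\theta(s)\sum_a\sqrt{\Delta_-(a)}\le3\theta(s)\sqrt{|\mathcal A|q}.$$

Hence $u^3\le qu^2\le36|\mathcal A|\epsilon^2$.

In both cases, the inner sum in (8) is at most $\epsilon+u\le5(|\mathcal A|\epsilon^2)^{1/3}$. ∎

## 6 Critical Discussion of the Bounds

We first show that Corollary 1(b) is tight up to a constant factor. The same construction shows that the loss in Theorem 1 cannot be removed by a better analysis.

**Theorem 3.** *Let $0<\gamma<1$, $0<\epsilon\le1-\gamma$ and $0<\delta\le0.01$, and put $\zeta=\epsilon G_{\max}/(18(1-\gamma))$. There are two MDPs with one non-terminal state and three actions, a baseline, and a number $K$ with the following properties.*

- *(a) For every algorithm, on one of the two MDPs and with probability greater than $\delta$, some $(\pi_b,\epsilon,e_Q)$-constrained policy is better than the algorithm's output by at least $\zeta$.*
- *(b) On one of the two MDPs and with probability greater than $\delta$, some advantageous $(\pi_b,\epsilon,e_Q)$-constrained policy is worse than the baseline by at least $\zeta$.*

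*Proof.* Here $L=\log(36/\delta)$. Let $u=\epsilon/(1-\gamma)\le1$, $\rho=u/9$ and $K=\lceil4L/u^2\rceil\le4.5L/u^2$.

Action $0$ gives reward $0$ and keeps the state. Actions $1$ and $2$ terminate with a reward in $\{-G_{\max},G_{\max}\}$. In the MDP $M_i$, for $i\in\{1,2\}$, action $i$ has mean reward $\rho G_{\max}$ and action $3-i$ has mean reward $-\rho G_{\max}$. The baseline is $(\gamma,\frac{1-\gamma}2,\frac{1-\gamma}2)$ and has value $0$.

Let $\pi_i$ choose action $0$ with probability $\gamma$ and action $i$ otherwise. Its value in $M_i$ is $\rho G_{\max}/(1+\gamma)\ge\zeta$. Its value in the other MDP is the negative of this.

By Hoeffding's inequality, actions $1$ and $2$ each occur in at least $K/2$ of the $2K$ episodes, except with probability $2e^{-K/4}\le\delta/18$. In that case $e_Q\le u$ at both actions, so $\pi_1$ and $\pi_2$ are both $(\pi_b,\epsilon,e_Q)$-constrained.

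Let $\mathbb P_i$ be the law of the data in $M_i$. Then

$$\mathrm{KL}(\mathbb P_1\|\mathbb P_2)=2K\rho\log\frac{1+\rho}{1-\rho}\le6K\rho^2\le L/3.$$

Let $F$ be the event that the output gives action $1$ no more probability than action $2$. The output has value at most $0$ in $M_1$ on $F$, and in $M_2$ on $F^c$. The Bretagnolle–Huber inequality [16, Lemma 2.6] gives

$$\mathbb P_1(F)+\mathbb P_2(F^c)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P_1\|\mathbb P_2)}.$$

So one of the two terms is at least $\frac14(\delta/36)^{1/3}>\frac{19}{18}\delta$. Subtracting $\delta/18$ proves (a).

For (b), apply this argument to the algorithm that outputs the policy $\pi_i$ whose action $i$ has the larger Monte Carlo estimate. This policy is advantageous. Whenever its value is at most $0$, it is at most $-\zeta$. ∎

**Sparsely visited states.** A state in which the competitor follows the baseline contributes nothing to (8), even if it never occurs in the data. For example, in the spirit of [15], let *go* in Proposition 1 pass through one of $K^2$ equally likely intermediate states before reaching $s_2$. The regret of $\hat\pi$ is still $O(G_{\max}\sqrt{L/K})$. Advantageous policies remain suboptimal by a constant. The count-based bounds of [10,13,18] are vacuous, because most intermediate states are unobserved.

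**Hard thresholds.** A policy that differs from the baseline only at pairs with $N\ge N_\wedge$ is constrained with $\epsilon=2\sqrt{2L/N_\wedge}$. Corollary 1 therefore covers all such thresholds at once, with zero loss.

**Scope.** Our counts are numbers of independent returns, as in Theorem 1, whereas the SPIBB bounds count every visit. The proof uses independent terminating episodes and does not cover a single continuing trajectory. The bound does not adapt to variances, so those of [10,18] can be smaller when the competitor deviates everywhere and all its pairs are well observed. We have not optimized the constants and make no claim about empirical performance.

## 7 Conclusion

We have shown that a single policy can be at least as good as the baseline in every state and near-optimal in every Soft-SPIBB class. This needs neither advantageousness nor an assumption on how uncertainty propagates, and the regret of order $\epsilon G_{\max}/(1-\gamma)$ is optimal. The proof rests on the fact that bounded corrections to returns, chosen while reading the data backwards, preserve the Monte Carlo rate of estimation. Extending this fact to a single trajectory and to variance-dependent error functions remains open.
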